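\documentclass[preprint,3p]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\hypersetup{breaklinks=true,colorlinks=true,linkcolor=blue,citecolor=blue}
\usepackage[noabbrev,capitalise,nameinlink]{cleveref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\crefname{assumption}{Assumption}{Assumptions}

\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{Optimal Second-Order Accuracy of Temporal-Difference Learning\\ Under Cycloidal Step-Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Temporal-difference (TD) learning with a prescribed number $T$ of i.i.d.\ samples leaves two choices to the user: the step-sizes, and the weights with which the iterates are averaged. In this paper, we determine how accurate the algorithm can be made by these choices. For every nondegenerate tabular problem, the smallest mean-squared error over all real step-sizes and weights is $v/T+(\kappa+o(1))T^{-5/3}$, where $v$ is the Polyak--Juditsky constant and $\kappa>0$ is given in closed form. The optimal schedule is essentially unique: the reciprocal step-size traces one arch of a cycloid, so that the step-size falls and then rises again. For constant or decreasing step-sizes, the second term is at least of order $T^{-3/2}$. We also prove an explicit finite-time bound with the exponent $5/3$. The analysis couples the covariance recursion of a discrete-time linear system with its dual, and bounds the excess error from below by the action of a Kepler orbit.
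\end{abstract}

\begin{keyword}
Reinforcement learning, TD-learning, lower bound, iterate averaging, step-size schedule, control theory
\end{keyword}

\end{frontmatter}

\section{Introduction}
Temporal-difference (TD) learning~\citep{sutton1988} estimates the value function of a policy from sampled transitions. Lee and Kim~\citep{leekim} analyze its tabular form under i.i.d.\ observations as a Schur-stable linear system driven by noise. They bound the final iterate by propagating the state covariance, and the averaged iterate through the dual system. When the number of iterations $T$ is prescribed and the step-size is $1/\sqrt T$, they obtain a mean-squared error of order $T^{-1/2}$ for the average. This order is known to be improvable: with suitable step-sizes, the error of the average is asymptotic to $v/T$, where $v$ is the trace of the Polyak--Juditsky covariance~\citep{polyak1992}. Many schedules share this leading term, and they differ in the next one. The best guarantees known to us for averaged stochastic approximation correspond to a second term of order $T^{-3/2}$, and they also use step-sizes of order $1/\sqrt T$~\citep{durmus,sheshukova}.

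In this paper, we find the exact limit of such improvements. We keep the update rule and the sampling model of~\citep{leekim}, but allow arbitrary real step-sizes and arbitrary real averaging weights, which may depend on $T$ and even on the underlying problem. Writing $R_T$ for the mean-squared error from the worst initial point in a ball, we prove that for every nondegenerate problem
\begin{align}
\inf_{\text{step-sizes, weights}} R_T=\frac{v}{T}+\frac{3(\pi^2m^2g)^{1/3}+o(1)}{T^{5/3}}.\label{eq:intro}
\end{align}
Here $m$ measures the state-dependent part of the noise, and $g$ measures how far the mean update matrix is from a multiple of the identity. The optimal reciprocal step-size is an arch of a cycloid of height proportional to $T^{2/3}$, and no other shape is optimal. In particular, the step-size increases throughout the second half of the run. Some increase is necessary, because nonincreasing step-sizes cannot improve on $T^{-3/2}$ under any weights. The exponent $5/3$ is already attained by the plain average with a schedule that depends only on $T$.

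The proof uses the two halves of the analysis in~\citep{leekim} together. The dual system shows that a changing step-size weights the samples unevenly, at a cost quadratic in the rate of change of its reciprocal. The covariance recursion shows that a large step-size amplifies the noise, at a cost linear in the step-size. These costs are the kinetic and potential terms in the action of the radial Kepler problem.

Finally, we note the scope of the result. The lower bound concerns one run of the TD recursion with scalar step-sizes and weights fixed before sampling. It is not an information-theoretic bound, and it does not cover matrix gains, momentum, restarts, or variance reduction.

\section{Related works}
Iterate averaging goes back to~\citep{ruppert1988,polyak1992}. For TD-learning, \citep{bhandari} gave finite-time bounds for several step-size rules, and \citep{lakshminarayanan,samsonov,kobeissi} proved ${\mathcal O}(1/T)$ bounds for averages with constant step-sizes. \citep{mou2020} showed that a constant step-size adds a correction to the asymptotic covariance of the average; this is the effect measured by our constant $m$. \citep{khamaru} gave numerical evidence that averaged TD-learning can be far from its asymptotic behavior at moderate sample sizes.

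Several works study the terms beyond $v/T$. \citep{gadat} obtained a second term ${\mathcal O}(T^{-5/4})$ for averaged stochastic gradient descent, and \citep{rootsgd} obtained ${\mathcal O}(T^{-3/2})$ for a variance-reduced recursion. For linear stochastic approximation, \citep{durmus} optimized a constant step-size and obtained a remainder of root-mean-square order $T^{-3/4}$. \citep{sheshukova} reached the same order for nonlinear problems by extrapolation. As pointed out in~\citep{suvorikova}, this exponent is the best known, and was not established as a general lower bound. We are not aware of earlier work that optimizes the second term over all schedules and weights.

The variational problem at the end of our argument is classical. \cref{lem:kepler} below is the one-dimensional case of Gordon's theorem on the minimizing property of Kepler orbits~\citep{gordon}, and we include a proof for completeness. After a change of time, its minimizer is the squared-cosine profile familiar from second-order minimax estimation~\citep{bickel}. Our contribution is the reduction of TD-learning to this problem, with matching bounds.

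\section{Preliminaries}

\subsection{Notation}
We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\succeq$ for the positive semi-definite order, and $e_s$ for the $s$-th basis vector. The policy is denoted by $\mu$, since $\pi$ is needed for the number $3.14\ldots$. A sum $\sum_k$ without limits runs over $0\le k\le T-1$. Asymptotic notation refers to $T\to\infty$ for a fixed problem.

\subsection{Markov decision problem}
Consider a finite Markov decision process with state-space ${\mathcal S}$, $n:=|{\mathcal S}|$, transition probabilities $P(s'|s,a)$, rewards $r(s,a,s')$ and discount factor $\gamma$. A stochastic policy $\mu$ induces a transition matrix $P^\mu$ and an expected reward vector $R^\mu$. The value function $V^\mu$ is the solution of $V^\mu=R^\mu+\gamma P^\mu V^\mu$. Let $d$ be the stationary distribution of $P^\mu$, with smallest and largest entries $d_{\min}$ and $d_{\max}$, and let $D:=\diag(d)$. The variance of the TD target at state $s$ is
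\[
\sigma^2(s):={\rm Var}\big[r(s,a,s')+\gamma V^\mu(s')\big],\qquad a\sim\mu(\cdot|s),\quad s'\sim P(\cdot|s,a).
\]

\subsection{TD-learning}
\begin{algorithm}[h!]
\caption{TD-learning with prescribed step-sizes and weights}
\begin{algorithmic}[1]
\State Input: $V_0\in\R^n$, $\alpha_0,\ldots,\alpha_{T-1}\in\R$, and $c_0,\ldots,c_T\in\R$ with $c_0+\cdots+c_T=1$.
\For{$k=0,\ldots,T-1$}
\State Draw $s_k\sim d$, $a_k\sim\mu(\cdot|s_k)$, $s_k'\sim P(\cdot|s_k,a_k)$, independently of the past.
\State $V_{k+1}=V_k+\alpha_k\{r(s_k,a_k,s_k')+\gamma V_k(s_k')-V_k(s_k)\}e_{s_k}$
\EndFor
\State Output: $\hat V_T=\sum_{k=0}^Tc_kV_k$.
\end{algorithmic}\label{algo:td}
\end{algorithm}
We study \cref{algo:td}, and call the deterministic pair $(\alpha,c)$ a \emph{design} of length $T$. The two outputs considered in~\citep{leekim} are the \emph{final iterate} $V_T$ and the \emph{plain average}, for which $c_0=\cdots=c_{T-1}=1/T$ and $c_T=0$. The risk of a design and its scaled excess are
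\[
R_T:=\max_{\|V_0-V^\mu\|_\infty\le1}\E\big[\|\hat V_T-V^\mu\|_2^2\big],\qquad {\mathcal J}:=T^2R_T-vT,
\]
where $v$ is given in \cref{def:constants}. The maximum prevents a design from exploiting one particular initial point. Any other positive radius leads to the same asymptotic constants, by the same proofs. The following conditions are in force throughout.
\begin{assumption}\label{ass}$\,$
\begin{enumerate}
\item $n\ge2$, $\gamma\in(0,1)$, and $P^\mu$ is irreducible.
\item (Nondegenerate noise) $\sigma^2(s)>0$ for all $s\in{\mathcal S}$.
\end{enumerate}
\end{assumption}

\section{Linear System Model and Its Dual}
Let $x_k:=V_k-V^\mu$, and define
\[
B_k:=e_{s_k}(e_{s_k}-\gamma e_{s_k'})^\top,\qquad
\varepsilon_k:=\{r(s_k,a_k,s_k')+\gamma V^\mu(s_k')-V^\mu(s_k)\}e_{s_k}.
\]
Then $B:=\E[B_k]=D(I-\gamma P^\mu)$, $\E[\varepsilon_k]=0$, and $\Sigma:=\E[\varepsilon_k\varepsilon_k^\top]=\diag(d(s)\sigma^2(s))\succ0$. As in~\citep{leekim}, the algorithm is the linear system
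\begin{align}
x_{k+1}=A_kx_k+\alpha_kw_k,\qquad A_k:=I-\alpha_kB,\qquad w_k:=\varepsilon_k-(B_k-B)x_k,\label{eq:system}
\end{align}
where $w_k$ is a martingale difference sequence. We allow $x_0$ to be a bounded random vector independent of the samples. With $\bar x_k:=\E[x_k]$, $X_k:=\E[x_kx_k^\top]$ and $W_k:=\E[w_kw_k^\top]$, we have
\begin{align}
\bar x_{k+1}=A_k\bar x_k,\qquad X_{k+1}=A_kX_kA_k^\top+\alpha_k^2W_k.\label{eq:covariance}
\end{align}
The quantities in our results are collected next.
\begin{definition}\label{def:constants}$\,$
\begin{enumerate}
\item Contraction constant: $\lambda:=d_{\min}(1-\gamma)$.
\item Leading constant: $v:=\tr(\Gamma)$, where $\Gamma:=B^{-1}\Sigma B^{-\top}$. On $\R^{n\times n}$ we use the inner product $\langle M,M'\rangle:=\tr(M\Gamma M'^\top)$ and its norm $|M|$. Thus $|I|^2=v$ and $|MM'|\le\|M\|_2|M'|$.
\item Noise feedback: $m:=\tr({\mathcal N}(X_*))$, where $X_*\succ0$ solves $BX_*+X_*B^\top=\Sigma$ and
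\[
{\mathcal N}(X):=B^{-1}\E[(B_k-B)X(B_k-B)^\top]B^{-\top}.
\]
\item Spread of time scales: $g(\ell):=|B^{-1}-\ell I|^2$ for $\ell\in\R$, with minimizer $\ell_*:=\langle B^{-1},I\rangle/v$.
\item Second-order constant and schedule height:
\[
\kappa(\ell):=3\big(\pi^2m^2g(\ell)\big)^{1/3},\qquad \beta(\ell):=\Big(\frac{m}{8\pi^2g(\ell)}\Big)^{1/3}.
\]
\end{enumerate}
\end{definition}
The matrices $B^{-1}$ and $X_*$ exist by the next lemma. We have $g(\ell)>0$ because $B$ has a nonzero off-diagonal entry, and $m>0$ because $B_k$ has rank one and so differs from $B$.
\begin{lemma}\label{lem:basic}
For all $\alpha\in[0,1]$ and $x\in\R^n$,
\begin{enumerate}
\item $\|I-\alpha B\|_2\le1-\alpha\lambda$ and $\|B^{-1}\|_2\le1/\lambda$;
\item $\lambda\|x\|_2^2\le x^\top Bx\le2d_{\max}\|x\|_2^2$ and $\E[\|(B_k-B)x\|_2^2]\le\E[\|B_kx\|_2^2]\le2x^\top Bx$;
\item $\tr(\Sigma)\le d_{\max}^2v$.
\end{enumerate}
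\end{lemma}
These standard facts are proved in \ref{app:basic}. The weights enter through the \emph{dual system}, which runs backward in time:
\begin{align}
\Lambda_T:=c_TI,\qquad\Lambda_k:=c_kI+\Lambda_{k+1}A_k.\label{eq:dual}
\end{align}
For $0\le k<T$, put $Z_k:=T\alpha_k\Lambda_{k+1}B$ and $E_k:=Z_k-I$. All these matrices are polynomials in $B$, so they commute. In this notation, \eqref{eq:dual} reads
\begin{align}
T(\Lambda_{k+1}-\Lambda_k)=E_k+(1-Tc_k)I.\label{eq:increment}
\end{align}
The next identity shows that $Z_k$ is the relative weight of the $k$-th sample in the output, and that any deviation from equal weights is paid for in the error.
\begin{lemma}\label{lem:identity}
For every design,
\begin{align}
T(\hat V_T-V^\mu)&=T\Lambda_0x_0+\sum_kZ_kB^{-1}w_k,\label{eq:output}\\
T^2\E\big[\|\hat V_T-V^\mu\|_2^2\big]-vT&=\E\big[\|T\Lambda_0x_0\|_2^2\big]-2\tr(T\Lambda_0\Gamma)+{\mathcal E}+{\mathcal M}+{\mathcal C},\label{eq:identity}
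\end{align}
where
\[
{\mathcal E}:=\sum_k|E_k|^2,\qquad{\mathcal M}:=\sum_k\tr\big(Z_k{\mathcal N}(X_k)Z_k^\top\big),\qquad
{\mathcal C}:=-2\sum_k\E\big[(Z_kB^{-1}\varepsilon_k)^\top Z_kB^{-1}(B_k-B)\bar x_k\big].
\]
\end{lemma}
\begin{proof}
By \eqref{eq:system} and \eqref{eq:dual}, $\Lambda_{k+1}x_{k+1}=\Lambda_kx_k-c_kx_k+\alpha_k\Lambda_{k+1}w_k$. Summing over $k$ gives \eqref{eq:output}. The terms in \eqref{eq:output} are orthogonal in mean square, and $x_k$ is independent of $(B_k,\varepsilon_k)$. Hence the mean square of \eqref{eq:output} is $\E[\|T\Lambda_0x_0\|_2^2]+\sum_k|Z_k|^2+{\mathcal M}+{\mathcal C}$. Summing \eqref{eq:increment} and using $\sum_{k=0}^Tc_k=1$ gives $\sum_kE_k=-T\Lambda_0$. Therefore $\sum_k|Z_k|^2=vT-2\tr(T\Lambda_0\Gamma)+{\mathcal E}$.
\end{proof}

\section{Lower Bound: Arbitrary Step-Sizes and Weights}\label{sec:lower}
In this section, $x_0$ is uniformly distributed on $\{-1,1\}^n$. Then $\bar x_k=0$, so that ${\mathcal C}=0$ and $W_k=\Sigma+B{\mathcal N}(X_k)B^\top\succeq\Sigma$. A maximum is at least an average, so \eqref{eq:identity} yields
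\begin{align}
{\mathcal J}\ge\|T\Lambda_0-\Gamma\|_F^2-\|\Gamma\|_F^2+{\mathcal E}+{\mathcal M}.\label{eq:lower}
\end{align}
Both ${\mathcal E}$ and ${\mathcal M}$ are sums of nonnegative terms. We show that they cannot both be small.

The first step eliminates the weights. We treat two cases at once. For arbitrary weights, let $\Pi$ be the orthogonal projection of $\R^{n\times n}$ onto $\{M:\langle M,I\rangle=0\}$, and let $\ell:=\ell_*$. For the plain average, let $\Pi$ be the identity map, and let $\ell:=0$. In either case, $g:=g(\ell)=|\Pi(B^{-1})|^2$.
\begin{lemma}\label{lem:height}
The numbers $h_k:=T|\Pi(\Lambda_k)|$ satisfy $h_T=0$ and, for $0\le k<T$,
\[
|h_{k+1}-h_k|\le|E_k|,\qquad\big||\alpha_k|h_{k+1}-\sqrt g\big|\le|E_k|/\lambda.
\]
\end{lemma}
\begin{proof}
In both cases, $\Pi$ maps $\Lambda_T$ and $(1-Tc_k)I$, $k<T$, to zero. This gives $h_T=0$ and, by \eqref{eq:increment}, the first inequality. For the second, apply $\Pi$ to $T\alpha_k\Lambda_{k+1}=B^{-1}+B^{-1}E_k$ and use $\|B^{-1}\|_2\le1/\lambda$.
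\end{proof}
Given $\epsilon\in(0,1)$, call an index $k<T$ \emph{good} if $|E_k|\le\epsilon\lambda\sqrt g$, and let $N$ be the number of the remaining indices. With a constant $C$ that depends only on the problem,
\begin{align}
N\le C{\mathcal E}/\epsilon^2,\qquad\text{and for good $k$,}\qquad\big||\alpha_k|h_{k+1}-\sqrt g\big|\le\epsilon\sqrt g,\quad Z_k^\top Z_k\succeq(1-C\epsilon)I.\label{eq:good}
\end{align}
Thus a small ${\mathcal E}$ keeps $h_k$ small, which forces most step-sizes to be large. The second step shows that the covariance is then large too, whatever the signs of the step-sizes and however the exceptional ones are chosen.
\begin{lemma}\label{lem:floor}
Choose $\omega_\pm>0$ with $\omega_-X_*\preceq\Sigma\preceq\omega_+X_*$. Let $0<\zeta\le1/\omega_-$ and $L\le k$. If $|\alpha_j|\ge\zeta$ for all but at most $N'$ indices $j\in[k-L,k)$, then
\[
X_k\succeq\zeta\big(1-e^{-\omega_-\zeta(L-N')}-\omega_+\zeta N'/4\big)X_*.
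\]
\end{lemma}
\begin{proof}
Let $y_j$ be the largest $y\in[0,\zeta]$ with $X_j\succeq yX_*$. Since $A_jX_*A_j^\top\succeq X_*-\alpha_j\Sigma$ and $W_j\succeq\Sigma$, \eqref{eq:covariance} gives
\[
X_{j+1}\succeq y_jX_*+\alpha_j(\alpha_j-y_j)\Sigma.
\]
If $|\alpha_j|\ge\zeta$, then $\alpha_j(\alpha_j-y_j)\ge\zeta(\zeta-y_j)$, and so $\zeta-y_{j+1}\le(1-\omega_-\zeta)(\zeta-y_j)$. Otherwise, $\alpha_j(\alpha_j-y_j)\ge-\zeta^2/4$, and so $\zeta-y_{j+1}\le\zeta-y_j+\omega_+\zeta^2/4$. Iterating from $\zeta-y_{k-L}\le\zeta$ proves the claim.
\end{proof}
The third step is a variational problem. Define the \emph{cycloid} $Q:[0,1]\to[0,2]$ by
\[
t=\frac{\theta-\sin\theta}{2\pi},\qquad Q(t)=1-\cos\theta,\qquad0\le\theta\le2\pi.
\]
It is symmetric about $1/2$, and $Q(t)/\min\{t,1-t\}^{2/3}$ lies between two positive constants. Since $dt=Q\,d\theta/(2\pi)$,
\begin{align}
\dot Q^2=4\pi^2\,\frac{2-Q}{Q},\qquad\ddot Q=-\frac{4\pi^2}{Q^2},\qquad\int_0^1\frac{dt}{Q}=1,\qquad\int_0^1\dot Q^2dt=4\pi^2.\label{eq:cycloid}
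\end{align}
\begin{lemma}[cf.~\citep{gordon}]\label{lem:kepler}
Let $\nu>0$, and let $q:[0,1]\to[0,\infty)$ be absolutely continuous with $q(0)=q(1)=0$. Then
\[
{\mathcal K}(q):=\int_0^1\Big(\dot q^2+\frac{\nu}{q}\Big)dt\ge3(\pi^2\nu^2)^{1/3},
\]
with equality if and only if $q=(\nu/(8\pi^2))^{1/3}Q$.
\end{lemma}
The proof is in \ref{app:kepler}. We can now establish the lower bound.
\begin{theorem}\label{thm:lower}
For every sequence of designs of lengths $T\to\infty$,
\[
\liminf_{T\to\infty}T^{5/3}\Big(R_T-\frac vT\Big)\ge\kappa(\ell_*).
\]
If the designs use the plain average, then $\kappa(\ell_*)$ can be replaced by $\kappa(0)$.
\end{theorem}
\begin{proof}
The quantity to be bounded is $T^{-1/3}{\mathcal J}$. Pass to a subsequence that realizes its lower limit, which we may assume to be finite. By \eqref{eq:lower}, ${\mathcal E}={\mathcal O}(T^{1/3})$ and $h_0={\mathcal O}(T^{1/6})$. By \cref{lem:height} and the Cauchy--Schwarz inequality,
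\[
|h_j-h_k|\le\sqrt{|j-k|\,{\mathcal E}},\qquad\max_kh_k={\mathcal O}(T^{2/3}).
\]
Take $\epsilon:=1/\log T$ and $L:=\lceil T^{5/6}\rceil$, and define
\[
H_k:=h_k+\epsilon T^{2/3},\qquad\zeta_k:=(1-\epsilon)\sqrt g/H_k.
\]
Then $N={\mathcal O}(T^{1/3}\log^2T)$ and, uniformly in $k$, $1/\zeta_k={\mathcal O}(T^{2/3})$ and $\zeta_k={\mathcal O}(T^{-2/3}\log T)$.

Let $k\ge L$ and $j\in[k-L,k)$. Since $\sqrt{L{\mathcal E}}={\mathcal O}(T^{7/12})$, we have $h_{j+1}\le H_k$ for large $T$. If $j$ is good, \eqref{eq:good} then gives $|\alpha_j|\ge\zeta_k$. Moreover, $\zeta_k(L-N)\to\infty$ and $\zeta_kN\to0$ uniformly. Hence \cref{lem:floor} gives $X_k\succeq(1-o(1))\zeta_kX_*$, uniformly in $k\ge L$. The map ${\mathcal N}$ preserves the semi-definite order. With $\nu:=m\sqrt g$, we conclude from \eqref{eq:good} that
\[
{\mathcal M}\ge(1-o(1))\,\nu\sum_{k\ge L,\ k\text{ good}}\frac1{H_k}\ge(1-o(1))\,\nu\sum_{k=0}^T\frac1{H_k}-{\mathcal O}(T^{1/6}\log T).
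\]
The last step restores at most $L+N+1$ terms, each at most $T^{-2/3}\log T$.

Let $q_T$ be the piecewise linear function on $[0,1]$ with $q_T(k/T)=T^{-2/3}H_k$. By \cref{lem:height} and the convexity of $y\mapsto1/y$,
\[
\int_0^1\dot q_T^2\,dt\le T^{-1/3}{\mathcal E},\qquad\int_0^1\frac{dt}{q_T}\le T^{-1/3}\sum_{k=0}^T\frac1{H_k}.
\]
By \eqref{eq:lower}, both integrals are bounded, and
\begin{align}
T^{-1/3}{\mathcal J}\ge{\mathcal K}(q_T)-o(1),\qquad q_T(0)\to0,\qquad q_T(1)\to0.\label{eq:action}
\end{align}
In particular, $q_T$ is bounded in the Sobolev space $H^1(0,1)$. A further subsequence converges weakly in that space, and uniformly, to some $q\ge0$ with $q(0)=q(1)=0$. Weak lower semi-continuity, Fatou's lemma and \cref{lem:kepler} give
\begin{align}
\lim T^{-1/3}{\mathcal J}\ge{\mathcal K}(q)\ge3(\pi^2m^2g)^{1/3}=\kappa(\ell),\label{eq:limit}
\end{align}
which proves both statements.
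\end{proof}
The only use of the tabular structure in this section is the bound on $\|B^{-1}\|_2$, whose value is immaterial. Therefore, \cref{thm:lower} holds for any linear stochastic approximation \eqref{eq:system} with i.i.d.\ square-integrable data such that $-B$ is Hurwitz, $\Sigma\succ0$, $B$ is not a multiple of $I$, and $B_k$ is not almost surely constant.

\section{Upper Bound: Cycloidal Step-Sizes}
We now construct designs that meet the lower bound. For positive step-sizes, write $\eta_k:=1/\alpha_k$, $\Delta_0:=0$, and $\Delta_k:=\eta_k-\eta_{k-1}$ for $1\le k<T$. We call the schedule \emph{slow} if $\eta_k\ge4$ and $|\Delta_k|\le\lambda/4$ for all $k$. Substituting $T\Lambda_{k+1}=\eta_kZ_kB^{-1}$ in \eqref{eq:increment} gives
\begin{align}
\eta_{k-1}E_{k-1}=(\eta_kI-B)E_k+\Delta_kI+(Tc_k-1)B,\qquad1\le k<T,\label{eq:backward}
\end{align}
and $E_{T-1}=-I$ whenever $c_T=0$. The next two lemmas control this backward recursion and the forward recursion \eqref{eq:covariance}. They are proved in \ref{app:slow}.
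\begin{lemma}\label{lem:backward}
Let the schedule be slow, and let the matrices $F_k$ and $f_k$ satisfy $\eta_{k-1}F_{k-1}=(\eta_kI-B)F_k+f_k$ for $1\le k<T$. Then
\[
\max_k\|F_k\|_2\le\max\Big\{\|F_{T-1}\|_2,\frac2\lambda\max_{k\ge1}\|f_k\|_2\Big\},\qquad
\sum_k\|F_k\|_2^2\le\frac{4\eta_{T-1}}{\lambda}\|F_{T-1}\|_2^2+\frac8{\lambda^2}\sum_{k=1}^{T-1}\|f_k\|_2^2.
\]
\end{lemma}
\begin{lemma}\label{lem:forward}
Let the schedule be slow, let $x_0$ be deterministic, and put $\rho_k:=\prod_{j<k}(1-\lambda\alpha_j)$ and $p_k:=\tr(X_k)$. For $k<T$,
\begin{align}
\|\bar x_k\|_2\le\rho_k\|x_0\|_2,\qquad p_k\le\rho_k\|x_0\|_2^2+\frac{3\tr(\Sigma)}{\lambda}\alpha_k,\qquad\sum_k\rho_k\le\frac{4\eta_0}{3\lambda}.\label{eq:forward1}
\end{align}
If, in addition, $c_0=1/T$ and $\|E_k\|_2\le1$ for all $k$, then
\begin{align}
\|T\Lambda_0\|_2\le1+\frac{2\eta_0}{\lambda},\qquad|{\mathcal C}|\le\frac{64\eta_0\sqrt{vd_{\max}}}{3\lambda^2}\|x_0\|_2,\qquad
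{\mathcal M}\le\frac{12}{\lambda^2}\Big(\eta_0\|x_0\|_2^2+2\tr(\Sigma)\sum_k\alpha_k\Big).\label{eq:forward2}
\end{align}
\end{lemma}

\subsection{The optimal design}
The design below samples the cycloid slightly away from its two cusps. Its weights form the plain average when $\ell=0$.
\begin{theorem}\label{thm:upper}
Fix $\beta>0$ and $\ell\in\R$. Let $K:=\lceil T^{1/8}\rceil$, $T':=T-1+2K$, $c_T:=0$, and
\begin{align}
\frac1{\alpha_k}:=\beta\,T^{2/3}\,Q\Big(\frac{k+K}{T'}\Big),\qquad c_k:=\frac{1-\ell\Delta_k}{T},\qquad0\le k<T.\label{eq:design}
\end{align}
Then
\[
\limsup_{T\to\infty}T^{5/3}\Big(R_T-\frac vT\Big)\le4\pi^2\beta^2g(\ell)+\frac m\beta.
\]
The right-hand side equals $\kappa(\ell)$ when $\beta=\beta(\ell)$.
\end{theorem}
\begin{proof}
By symmetry $\eta_0=\eta_{T-1}$, so the weights sum to one. Let $j_k:=K+\min\{k,T-1-k\}$. By \eqref{eq:cycloid} and the behavior of $Q$ at the endpoints, $\eta_k$ is of exact order $j_k^{2/3}$, and
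\[
\Delta_k={\mathcal O}(j_k^{-1/3}),\qquad\Delta_k-\Delta_{k-1}={\mathcal O}(j_k^{-4/3})\quad(k\ge2).
\]
Hence $\max_k\alpha_k\to0$ and $\max_k|\Delta_k|\to0$, and the schedule is slow for large $T$. The Cauchy--Schwarz inequality and the midpoint inequality for the convex function $1/Q$ give, respectively,
\begin{align}
\sum_k\Delta_k^2\le\frac{\beta^2T^{4/3}}{T'}\int_0^1\dot Q^2dt\le4\pi^2\beta^2T^{1/3},\qquad
\sum_k\alpha_k\le\frac{T'}{\beta T^{2/3}}\int_0^1\frac{dt}{Q}=\frac{1+o(1)}{\beta}T^{1/3}.\label{eq:sums}
\end{align}
We estimate the terms in \eqref{eq:identity}, uniformly over $\|x_0\|_\infty\le1$.

\emph{Initial and cross terms.} Put $G:=B^{-1}-\ell I$. The forcing term in \eqref{eq:backward} is $\Delta_kBG$, so \cref{lem:backward} gives $\|E_k\|_2\le1$ for large $T$. By \eqref{eq:forward2}, the first two terms of \eqref{eq:identity} and ${\mathcal C}$ are ${\mathcal O}(K^{4/3})=o(T^{1/3})$.

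\emph{The term ${\mathcal E}$.} The matrices $F_k:=E_k-\Delta_kG$ satisfy the recursion of \cref{lem:backward} with
\[
f_k=(\eta_k\Delta_k-\eta_{k-1}\Delta_{k-1})G=\big(\Delta_k^2+\eta_{k-1}(\Delta_k-\Delta_{k-1})\big)G.
\]
Here $f_1={\mathcal O}(K^{1/3})$, $f_k={\mathcal O}(j_k^{-2/3})$ for $k\ge2$, and $F_{T-1}={\mathcal O}(1)$. Thus $\sum_k\|F_k\|_2^2={\mathcal O}(K^{2/3})$. The triangle inequality and \eqref{eq:sums} give
\[
{\mathcal E}\le\big(4\pi^2\beta^2g(\ell)+o(1)\big)T^{1/3}.
\]

\emph{The term ${\mathcal M}$.} By \eqref{eq:forward1}, $p_k={\mathcal O}(\rho_k+\alpha_k)$ and $\sum_kp_k={\mathcal O}(T^{1/3})$. Replacing every $Z_k$ by $I$ changes ${\mathcal M}$ by
\[
{\mathcal O}\Big(\sum_k\|E_k\|_2\,p_k\Big)={\mathcal O}\Big(\eta_0+\Big({\mathcal E}\,\max_k\alpha_k\sum_k\alpha_k\Big)^{1/2}\Big)=o(T^{1/3}).
\]
Next, rewrite \eqref{eq:covariance} as
\[
BX_k+X_kB^\top=\alpha_k\Sigma+\eta_k(X_k-X_{k+1})+\alpha_k(BX_kB^\top+W_k-\Sigma),
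\]
and sum over $k$. The middle terms add up to $\eta_0X_0-\eta_{T-1}X_T+\sum_k\Delta_kX_k$. This is $o(T^{1/3})$, since $X_T={\mathcal O}(1)$ by \eqref{eq:covariance} and \eqref{eq:forward1}. The last terms also add up to $o(T^{1/3})$, since $W_k-\Sigma={\mathcal O}(\|\bar x_k\|_2+p_k)$ and $\max_k\alpha_k\to0$. Inverting the Lyapunov operator gives $\sum_kX_k=X_*\sum_k\alpha_k+o(T^{1/3})$. Hence ${\mathcal M}\le(m/\beta+o(1))T^{1/3}$ by \eqref{eq:sums}. Adding the three estimates completes the proof.
\end{proof}
The choice $\beta=1$, $\ell=0$ requires no knowledge of the problem and already gives $R_T=v/T+{\mathcal O}(T^{-5/3})$. Combining \cref{thm:lower,thm:upper} proves \eqref{eq:intro}.
\begin{corollary}\label{cor:main}
The infimum of $R_T$ over all designs is $v/T+(\kappa(\ell_*)+o(1))T^{-5/3}$. The infimum over designs that use the plain average is $v/T+(\kappa(0)+o(1))T^{-5/3}$. Both expansions are attained with step-sizes in $(0,1)$.
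\end{corollary}
For example, take two states with all transition probabilities $1/2$, $\gamma=1/2$, and two equally likely actions with rewards $\pm1$. Then $v=10$, $m=23/8$, $g(0)=136$ and $g(\ell_*)=32/5$, so that $\kappa(0)\approx66.9$ and $\kappa(\ell_*)\approx24.2$.

The equality case of \cref{lem:kepler} shows that the cycloid is forced.
\begin{theorem}\label{thm:unique}
Suppose that a sequence of designs satisfies $T^{5/3}(R_T-v/T)\to\kappa(\ell)$, where either $\ell=\ell_*$, or $\ell=0$ and the designs use the plain average. Then
\[
T^{2/3}|\alpha_{\lfloor tT\rfloor}|\to\frac1{\beta(\ell)Q(t)}\qquad\text{in Lebesgue measure on $t\in(0,1)$.}
\]
\end{theorem}
\begin{proof}
We use the proof of \cref{thm:lower}. Every subsequence of $q_T$ has a uniformly convergent subsequence, and its limit $q$ gives equality in \eqref{eq:limit}. By \cref{lem:kepler}, $q=\sqrt g\,\beta(\ell)Q$. Hence the whole sequence converges uniformly to this function. For good $k$, \eqref{eq:good} gives
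\[
T^{2/3}|\alpha_k|\,\big(q_T((k+1)/T)-\epsilon\big)=(1+{\mathcal O}(\epsilon))\sqrt g.
\]
Since $N/T\to0$ and $Q>0$ on $(0,1)$, the claim follows.
\end{proof}

\subsection{An explicit finite-time bound}
If the exact constant is not required, the cycloid can be replaced by two power laws. This gives a non-asymptotic bound in the parameters of~\citep{leekim}.
\begin{theorem}\label{thm:finite}
Let $T\ge\tau\ge\tau_*:=\frac{12\,d_{\max}^2}{d_{\min}^3(1-\gamma)^3}$, and let
\[
\alpha_k=\frac3{\lambda\tau}\Big(1+\frac{\min\{k,T-1-k\}}{\tau}\Big)^{-2/3}.
\]
Then, for every $V_0$,
\[
\E\Bigg[\bigg\|\frac1T\sum_{k=0}^{T-1}V_k-V^\mu\bigg\|_2^2\Bigg]\le\frac vT\bigg(1+44\Big(\frac\tau T\Big)^{2/3}\bigg)+2\Big(\frac\tau T\Big)^2\|V_0-V^\mu\|_2^2.
\]
\end{theorem}
\begin{proof}
Since $d_{\max}\ge\lambda$, we have $1/\lambda\le d_{\max}/\lambda^2\le d_{\max}^2/\lambda^3\le\tau/12$. Thus $\eta_k\ge\eta_0=\eta_{T-1}=\lambda\tau/3\ge4$ and $|\Delta_k|\le2\lambda/9$, so the schedule is slow. Put $U:=\tau^{2/3}T^{1/3}\ge\tau\ge12$. From $\int_0^{T/2}(1+t/\tau)^{-2/3}dt\le5U/2$ we get
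\[
\sum_k\Delta_k^2\le2\cdot\frac{4\lambda^2}{81}\cdot\frac{5U}2\le\frac{\lambda^2U}4,\qquad\sum_k\alpha_k\le\frac6{\lambda\tau}\Big(1+\frac{5U}2\Big)\le\frac{18U}{\lambda\tau}.
\]
Apply \cref{lem:backward} to \eqref{eq:backward}, with $f_k=\Delta_kI$. This gives $\|E_k\|_2\le1$ and ${\mathcal E}\le v(4\tau/3+2U)\le4vU$. By \eqref{eq:forward2}, $\|T\Lambda_0\|_2\le\tau$, so the first two terms of \eqref{eq:identity} are at most $\tau^2\|x_0\|_2^2+2vU$. By \eqref{eq:forward2} and \cref{lem:basic},
\[
{\mathcal M}\le\frac13\tau^2\|x_0\|_2^2+36vU,\qquad|{\mathcal C}|\le\frac{64}{9\sqrt{12}}\sqrt{v\tau}\,\tau\|x_0\|_2\le\frac23\tau^2\|x_0\|_2^2+2vU.
\]
The total is $44vU+2\tau^2\|x_0\|_2^2$. Dividing by $T^2$ completes the proof.
\end{proof}
Together with \cref{thm:lower}, this implies $\kappa(\ell_*)\le44\,v\,\tau_*^{2/3}$ for every problem. When $d$ is uniform, $\tau_*=12n/(1-\gamma)^3$, and the following example shows that no design improves this dependence on $n$ and $\gamma$. The proof is in \ref{app:star}.
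\begin{proposition}\label{prop:star}
There is a universal constant $\delta>0$ with the following property. For all $\gamma\in[3/4,1)$ and $n\ge1+(1-\gamma)^{-2}$, some problem satisfying \cref{ass}, with uniform $d$ and rewards in $[-1,1]$, has $\kappa(\ell_*)\ge\delta\,v\,\tau_*^{2/3}$.
\end{proposition}

\section{Lower Bound: Nonincreasing Step-Sizes and Final Iteration}
The same lemmas show that both the increase of the step-size and the averaging are necessary for the exponent $5/3$.
\begin{theorem}\label{thm:restricted}
There is $\delta>0$, depending only on the problem, such that the following hold for all large $T$.
\begin{enumerate}
\item If $\alpha_0\ge\cdots\ge\alpha_{T-1}\ge0$, then $R_T\ge v/T+\delta T^{-3/2}$ for all weights. The order $T^{-3/2}$ is attained in this class.
\item The final iterate satisfies $R_T\ge(v+\delta)/T$ for all real step-sizes.
\end{enumerate}
\end{theorem}
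\begin{proof}
We work in the setting of \cref{sec:lower} for arbitrary weights.

For the first statement, \eqref{eq:lower} allows us to assume ${\mathcal E}\le\sqrt T$. Fix $\epsilon\le1/2$ with $C\epsilon\le1/2$ in \eqref{eq:good}, so that $N={\mathcal O}(\sqrt T)$. The last good index $j$ satisfies $j\ge T-1-N$. Hence $h_{j+1}\le\sqrt{N{\mathcal E}}={\mathcal O}(\sqrt T)$ by \cref{lem:height}. By \eqref{eq:good} and monotonicity, $\alpha_i\ge\zeta:=\delta_1/\sqrt T$ for all $i\le j$, where $\delta_1>0$ depends only on the problem. \cref{lem:floor} with $L=k$ and $N'=0$ gives $X_k\succeq\zeta X_*/2$ for $T/2\le k\le j$. At least $T/4$ of these indices are good, and each contributes at least $m\zeta/4$ to ${\mathcal M}$. Thus ${\mathcal M}\ge m\delta_1\sqrt T/16$, and \eqref{eq:lower} gives the bound.

To attain this order, use the plain average with the slow schedule $\eta_k=(\lambda\tau_*/3)(1+k/\tau_*)^{1/2}$. Here $\eta_0$ is constant, while $\eta_{T-1}$, $\sum_k\Delta_k^2$ and $\sum_k\alpha_k$ are ${\mathcal O}(\sqrt T)$. Then \cref{lem:identity,lem:backward,lem:forward} give ${\mathcal J}={\mathcal O}(\sqrt T)$.

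For the second statement, suppose that ${\mathcal E}\le\delta_2^2T$. Then some $k$ with $k+1\ge T/2$ has $|E_k|\le\sqrt2\,\delta_2$. Since $\Lambda_T=I$ and $c_j=0$ for $j<T$, summing \eqref{eq:increment} gives
\[
T\Lambda_{k+1}=(k+1)(I-Y),\qquad Y:=\frac1{k+1}\sum_{j>k}E_j,\qquad|Y|\le2\delta_2.
\]
For small $\delta_2$, it follows that $(k+1)\alpha_kB=(I-Y)^{-1}(I+E_k)=I+{\mathcal O}(\delta_2)$. This is impossible once $\delta_2$ is small enough, because $I$ has positive distance from the line spanned by $B$. Hence ${\mathcal E}>\delta_2^2T$ for such $\delta_2$, and \eqref{eq:lower} completes the proof.
\end{proof}

\section{Comparative Analysis}
\cref{table} lists the limits established above, from the most restricted class of designs to the most general one. We relate them to the closest earlier results.
\begin{table*}[t]
\caption{Smallest excess risk $R_T-v/T$ in each class of designs, for every problem satisfying \cref{ass}.}
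\centering
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular*}{\textwidth}{@{\extracolsep{\fill}}llll}
\hline
Step-sizes & Output & Smallest excess risk & Result\\
\hline
Arbitrary & Final iterate & $\Omega(T^{-1})$ & \cref{thm:restricted}\\
Nonincreasing & Arbitrary weights & $\Theta(T^{-3/2})$ & \cref{thm:restricted}\\
Arbitrary & Plain average & $(\kappa(0)+o(1))\,T^{-5/3}$ & \cref{cor:main}\\
Arbitrary & Arbitrary weights & $(\kappa(\ell_*)+o(1))\,T^{-5/3}$ & \cref{cor:main}\\
\hline
\end{tabular*}
\label{table}
\end{table*}

\subsection{Comparison with~\citep{leekim}}
The analysis in~\citep{leekim} replaces $W_k$ by a uniform bound, and treats the covariance recursion and the dual system separately. Here the dependence of $W_k$ on $X_k$ is retained, which links the two recursions through ${\mathcal M}$. Corollary~1 of~\citep{leekim} tunes the step-size to a prescribed horizon, and \cref{cor:main} determines the best possible outcome of any such tuning. It also shows that the range $(0,1)$ adopted there loses nothing: larger or negative step-sizes improve neither of the two terms. For the final iterate, the inefficiency of step-sizes proportional to $1/k$ is classical, and \cref{thm:restricted} extends it to all schedules.

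\subsection{Comparison with~\citep{durmus,sheshukova}}
These works use a constant step-size of order $T^{-1/2}$ with tail averaging, and bound the remainder beyond the leading linear statistic by ${\mathcal O}(T^{-3/4})$ in root mean square. For the design \eqref{eq:design}, identity \eqref{eq:output} and the proof of \cref{thm:upper} give
\[
\E\bigg[\Big\|\hat V_T-V^\mu-\frac1TB^{-1}\sum_k\varepsilon_k\Big\|_2^2\bigg]\le\frac{\|T\Lambda_0x_0\|_2^2+2{\mathcal E}+2{\mathcal M}}{T^2}={\mathcal O}(T^{-5/3}).
\]
The remainder therefore improves from $T^{-3/4}$ to $T^{-5/6}$. On the other hand, \citep{durmus} also treats higher moments and Markovian observations, and \citep{sheshukova} treats nonlinear problems, which we do not.

\subsection{Comparison with~\citep{lakshminarayanan,samsonov,kobeissi}}
These works allow linear function approximation and obtain ${\mathcal O}(1/T)$ bounds with step-sizes that do not depend on $T$. Their leading constants are in general larger than the Polyak--Juditsky constant. The sharpness result of~\citep{kobeissi} shows that their bound is attained within a constant factor on a particular example. \cref{cor:main} instead holds problem by problem, optimizes over the design, and is exact in both terms.

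\section*{Conclusion}
We have determined the best accuracy of tabular TD-learning with i.i.d.\ observations over all prescribed step-sizes and averaging weights, up to an error $o(T^{-5/3})$. The excess over $v/T$ is governed by a Kepler action, and the optimal reciprocal step-size is a cycloid. Constant and decreasing step-sizes miss the optimal excess by a factor of order at least $T^{1/6}$. Under Markovian observations, the noise is no longer a martingale difference sequence and the step-size also creates a bias. The optimal schedule in that model remains open.

\appendix

\section{Proof of~\cref{lem:basic}}\label{app:basic}
The matrix $I-\alpha B$ has nonnegative entries, and its $s$-th row sums to $1-\alpha d(s)(1-\gamma)$, as observed in~\citep{leekim}. Since $d$ is stationary, its $s$-th column has the same sum. The inequality $\|M\|_2^2\le\|M\|_1\|M\|_\infty$ gives $\|I-\alpha B\|_2\le1-\alpha\lambda$. The series $B^{-1}=\sum_{j\ge0}(I-B)^j$ then gives $\|B^{-1}\|_2\le1/\lambda$.

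Both $s_k$ and $s_k'$ have law $d$, so $|x^\top DP^\mu x|=|\E[x(s_k)x(s_k')]|\le x^\top Dx$. This proves the bounds on $x^\top Bx$. For the same reason,
\[
2x^\top Bx=\E\big[(x(s_k)-\gamma x(s_k'))^2\big]+(1-\gamma^2)x^\top Dx\ge\E[\|B_kx\|_2^2],
\]
and centering $B_kx$ can only decrease its second moment.

Finally, $B^{-1}=(I-\gamma P^\mu)^{-1}D^{-1}$ has $s$-th diagonal entry at least $1/d(s)$. Hence $v=\sum_s[\Sigma]_{ss}\|B^{-1}e_s\|_2^2\ge\tr(\Sigma)/d_{\max}^2$.

\section{Proof of~\cref{lem:kepler}}\label{app:kepler}
We may assume ${\mathcal K}(q)<\infty$, so that $q>0$ almost everywhere. Let $b:=\max q$ and $f(y):=\sqrt{\nu(1/y-1/b)}$ for $0<y\le b$. Almost everywhere,
\[
\dot q^2+\frac\nu q=\frac\nu b+\big(|\dot q|-f(q)\big)^2+2|\dot q|f(q).
\]
The function $q$ travels from $0$ to $b$ and back. Changing variables with $\min\{f,M\}$ in place of $f$, and letting $M\to\infty$, gives $\int_0^1|\dot q|f(q)\,dt\ge2\int_0^bf(y)\,dy=\pi\sqrt{\nu b}$. By the inequality of arithmetic and geometric means,
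\[
{\mathcal K}(q)\ge\frac\nu b+\pi\sqrt{\nu b}+\pi\sqrt{\nu b}\ge3(\pi^2\nu^2)^{1/3}.
\]
By \eqref{eq:cycloid}, the function $(\nu/(8\pi^2))^{1/3}Q$ attains this value.

Conversely, equality forces $b=(\nu/\pi^2)^{1/3}$ and $|\dot q|=f(q)$ almost everywhere. The function $\psi(y):=\int_0^ydu/f(u)$ is strictly increasing and continuous on $[0,b]$, is continuously differentiable on $[0,b)$, and satisfies $\psi(b)=\pi b^{3/2}/(2\sqrt\nu)=1/2$. Let $t_1\le t_2$ be the first and last times at which $q=b$. Then $\psi\circ q$ is $1$-Lipschitz on $[0,t_1]$ and on $[t_2,1]$, and it changes by $1/2$ across each interval. Hence $t_1=t_2=1/2$ and $\psi(q(t))=\min\{t,1-t\}$. This determines $q$ uniquely.

\section{Proofs of~\cref{lem:backward,lem:forward}}\label{app:slow}
\begin{proof}[Proof of~\cref{lem:backward}]
By \cref{lem:basic}, $\|\eta_kI-B\|_2\le\eta_k-\lambda\le\eta_{k-1}-\lambda/2$. Thus $u_k:=\|F_k\|_2$ satisfies
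\[
u_{k-1}\le\Big(1-\frac{\lambda\alpha_{k-1}}2\Big)u_k+\frac{\lambda\alpha_{k-1}}2\cdot\frac{2\|f_k\|_2}{\lambda}.
\]
The right-hand side is a convex combination, which proves the first claim. Convexity of the square and $\eta_{k-1}\le\eta_k+\lambda/4$ give
\[
\eta_{k-1}u_{k-1}^2\le\eta_ku_k^2-\frac\lambda4u_k^2+\frac2\lambda\|f_k\|_2^2.
\]
Summing over $1\le k<T$ and using $\eta_0\ge\lambda/4$ proves the second claim.
\end{proof}

\begin{proof}[Proof of~\cref{lem:forward}]
The bound on $\bar x_k$ follows from \eqref{eq:covariance} and \cref{lem:basic}. For any nonnegative $u_0,\ldots,u_T$, summation by parts gives
\begin{align}
\sum_k\eta_k(u_k-u_{k+1})\le\eta_0u_0+\frac\lambda4\sum_ku_k.\label{eq:parts}
\end{align}
For $u_k=\rho_k$, the left-hand side is $\lambda\sum_k\rho_k$, which proves the bound on this sum.

Let $\xi_k:=2\E[x_k^\top Bx_k]\ge2\lambda p_k$. From $x_{k+1}=x_k+\alpha_k(\varepsilon_k-B_kx_k)$, \cref{lem:basic} and $\alpha_k\le1/4$, we obtain
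\begin{align}
p_{k+1}\le p_k-\alpha_k\xi_k+2\alpha_k^2\big(\tr(\Sigma)+\xi_k\big)\le p_k-\frac{\alpha_k}2\xi_k+2\alpha_k^2\tr(\Sigma).\label{eq:energy}
\end{align}
In particular, $p_{k+1}\le(1-\lambda\alpha_k)p_k+2\alpha_k^2\tr(\Sigma)$. Since $\alpha_{k+1}\ge\alpha_k-\lambda\alpha_k^2/4$, the bound on $p_k$ in \eqref{eq:forward1} follows by induction. Next, multiply \eqref{eq:energy} by $\eta_k$, sum over $k$, and apply \eqref{eq:parts} with $u_k=p_k$. Using $\lambda p_k/4\le\xi_k/8$, we get
\begin{align}
\sum_k\xi_k\le3\Big(\eta_0\|x_0\|_2^2+2\tr(\Sigma)\sum_k\alpha_k\Big).\label{eq:xi}
\end{align}

Under the additional hypotheses, $\|Z_k\|_2\le2$ and $T\Lambda_0=I+\eta_0Z_0B^{-1}A_0$, which gives the first bound in \eqref{eq:forward2}. By \cref{lem:basic},
\[
\E[\|Z_kB^{-1}\varepsilon_k\|_2^2]\le4v,\qquad\E[\|Z_kB^{-1}(B_k-B)\bar x_k\|_2^2]\le\frac{16d_{\max}}{\lambda^2}\|\bar x_k\|_2^2.
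\]
Hence $|{\mathcal C}|\le16\lambda^{-1}\sqrt{vd_{\max}}\sum_k\|\bar x_k\|_2$, and \eqref{eq:forward1} gives the second bound. Finally, ${\mathcal M}=\sum_k\E[\|Z_kB^{-1}(B_k-B)x_k\|_2^2]\le4\lambda^{-2}\sum_k\xi_k$, and \eqref{eq:xi} gives the third.
\end{proof}

\section{Proof of~\cref{prop:star}}\label{app:star}
In this proof, $\asymp$ and $\gtrsim$ hide universal constants. Let $M:=n-1\ge(1-\gamma)^{-2}\ge16$. The states are a hub $0$ and leaves $1,\ldots,M$. The hub moves to a uniformly chosen leaf. Each leaf moves to the hub with probability $1/M$, and otherwise stays. The transition matrix is symmetric, so $d$ is uniform and $\lambda=(1-\gamma)/n$. Two equally likely actions have the same transitions, and give rewards $\pm1$ at the hub and $\pm(1-\gamma)/\sqrt M$ at the leaves. Then $V^\mu=0$ and
\[
\Sigma=\frac1n\diag\Big(1,\frac{(1-\gamma)^2}M,\ldots,\frac{(1-\gamma)^2}M\Big).
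\]
The symmetric matrix $B$ has three eigenvalues:
\begin{enumerate}
\item $b_1=(1+\gamma/M)/n$, with unit eigenvector $u=(M,-1,\ldots,-1)^\top/\sqrt{Mn}$;
\item $b_2=(1-\gamma+\gamma/M)/n$, on the vectors that vanish at the hub and sum to zero;
\item $b_3=\lambda$, on the constant vectors.
\end{enumerate}
Note that $\lambda\le b_2\le5\lambda/4\le5b_1/16$. Let $\Pi_i$ be the corresponding spectral projections, and put $v_i:=\tr(\Pi_i\Sigma)/b_i^2$. Then $v=\sum_iv_i$ and $g(\ell)=\sum_iv_i(b_i^{-1}-\ell)^2$. We have $v_1\asymp n$, $v_2\asymp n$ and $v_3\le2(1-\gamma)^{-2}\le2n$. Therefore,
\[
v\asymp n,\qquad g(\ell_*)\ge\frac{v_1v_2}{v_1+v_2}\Big(\frac1{b_2}-\frac1{b_1}\Big)^2\gtrsim\frac n{\lambda^2}.
\]
To bound $m$, fix $z\in\R^n$. The variance of $\Pi_2B_kz$ is at least its expected conditional variance given $s_k$. Since $\|\Pi_2e_i\|_2^2=1-1/M$ for each leaf $i$,
\[
\E[\|\Pi_2(B_k-B)z\|_2^2]\ge\frac{\gamma^2(1-1/M)^2}{n}\cdot\frac1M\sum_{i=1}^M(z(0)-z(i))^2\gtrsim\frac{(u^\top z)^2}{n}.
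\]
Average this inequality over an independent $z$ with second moment $X_*$, and use $\|B^{-1}y\|_2\ge\|\Pi_2y\|_2/b_2$. Since $u^\top X_*u=u^\top\Sigma u/(2b_1)\asymp1$, we obtain $m\gtrsim1/(n\lambda^2)$. Consequently,
\[
\kappa(\ell_*)\gtrsim\Big(\frac1{n\lambda^6}\Big)^{1/3}=n\Big(\frac n{(1-\gamma)^3}\Big)^{2/3}\asymp v\,\tau_*^{2/3},
\]
which completes the proof.

\end{document}
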